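# Generating CAR Distributions with a Uniformly Chosen Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning on a reported event, without asking how the report was selected, is correct exactly when the CAR ("coarsening at random") condition holds. Grünwald and Halpern proved that a randomized procedure, CARgen\*, generates precisely the distributions that satisfy CAR. We give a simpler proof. Earlier constructions fit the sensor probabilities to the distribution being generated. We choose the sensor uniformly, and a single round of the procedure then yields a constant multiple of the target. The proof uses no earlier result on CAR, and shows that one sensor distribution serves for all CAR distributions. We also give an elementary proof of Grünwald and Halpern's impossibility theorem for minimum relative entropy updating.

## 1 Introduction

An agent is told that the actual world lies in a set $U$. She would like simply to condition on $U$. Whether she may do so depends on how the report was selected, as two versions of a familiar puzzle show.

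**Example 1.1.** A car is equally likely to be behind each of three doors, and a contestant points to door 1. The host opens another door that does not hide the car, tossing a fair coin if he has a choice. Opening door 3 reports the event $\{1,2\}$. This report has probability $1/2$ if the car is behind door 1, and probability 1 if it is behind door 2. So the posterior on these doors is $(1/3,2/3)$, although conditioning on $\{1,2\}$ gives $(1/2,1/2)$. ∎

**Example 1.2.** Now let the host disregard the contestant and open one of the two doors without the car, chosen by a fair coin. Each report has probability $1/2$ in both worlds consistent with it, and conditioning gives the right answer. ∎

The second host satisfies the CAR condition of Heitjan and Rubin [1991], and the first does not. Gill, van der Laan, and Robins [1997] asked which mechanisms give rise to CAR. One candidate is to pick a *sensor*, that is, a partition of the worlds, independently of the world, and report the cell containing the world. This cannot produce Example 1.2, since three doors cannot be partitioned into pairs. Grünwald and Halpern [2003] (henceforth GH) therefore allow a reading to be rejected and another sensor to be tried. Their main theorem (Theorem 4.9 there) says that the resulting procedure, CARgen\*, generates the CAR distributions and no others.

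The longer half of their proof is the construction of parameters for a given CAR distribution. GH use the sensor $\{U,W-U\}$ with the probability that $U$ is observed. They compensate for this bias through acceptance probabilities scaled by a minimum over all observations. Separate calculations then verify that the parameters are admissible and that the output is correct.

The simplest related argument we know is Jaeger's [2005], for his *propose and test* model. There, sets are proposed at random until one contains the world. The proposal probabilities are again fitted to the target, and have to be normalized. To obtain the theorem of GH, the model must also be translated into CARgen\*. Gill and Grünwald [2008] characterize CAR by a different mechanism, based on uniform multicovers, using the extreme points of a convex polytope.

Our observation is that the sensors need not be fitted at all. We keep the two-cell sensors of GH, but choose among them *uniformly*, and accept a reading $U$ with the probability that the target reports $U$ when $U$ is true. The first round then reproduces the target up to a constant factor. This one identity gives both admissibility and correctness.

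Section 2 fixes the framework, and Section 3 presents the procedure and the theorem. Section 4 treats the companion result of GH on minimum relative entropy, which the main proof does not use. Section 5 compares the arguments. Complete proofs are in the appendix.

## 2 Runs and the CAR Condition

Let $W$ be a finite set of *worlds*, and let $O$ be a set of nonempty subsets of $W$, the possible *observations*. A *run* is a world together with an observation that is true in it, so the set of runs is
$$\mathcal R=\{(w,U): U\in O,\ w\in U\}.$$
Write $X_W$ and $X_O$ for the two coordinates of a run. For a distribution $\Pr$ on $\mathcal R$, let $\Pr_W$ be the distribution of $X_W$. We put $\Pr(w,U)=0$ for pairs outside $\mathcal R$.

We say that $\Pr$ *satisfies CAR* if observing $U$ has the same effect as conditioning on $U$. That is, whenever $\Pr(X_O=U)>0$,
$$\Pr(X_W=w\mid X_O=U)=\frac{\Pr_W(w)}{\Pr_W(U)}\qquad\text{for all } w\in U. \tag{1}$$
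Worlds and observations of probability 0 are allowed.

## 3 Generating CAR

### 3.1 The procedure

**Procedure CARgen\*** (GH, Section 4.5)

1. *Parameters.* These are:
   - a distribution $P_W$ on $W$;
   - a set $\mathcal P$ of partitions of $W$, with a distribution $P_{\mathcal P}$ on it;
   - a rejection probability $q_{U|\Pi}\in[0,1]$ for each $\Pi\in\mathcal P$ and each cell $U\in\Pi$;
   - a number $q\in[0,1)$.

   For every $w$ with $P_W(w)>0$, they must satisfy
$$q=\sum_{(U,\Pi):\ w\in U\in\Pi}P_{\mathcal P}(\Pi)\,q_{U|\Pi}. \tag{2}$$

2. *Execution.* Draw $w$ from $P_W$. Keeping $w$ fixed, repeat the following *round*, with fresh randomness, until it returns a value.
   - Draw $\Pi$ from $P_{\mathcal P}$, and let $U$ be its cell containing $w$.
   - Reject with probability $q_{U|\Pi}$. Otherwise, return $(w,U)$.

Constraint (2) requires a round to reject with the same probability in every possible world. A setting of the parameters *generates* $\Pr$ if it returns each run $(w,U)\in\mathcal R$ with probability $\Pr(w,U)$. These probabilities sum to 1, so any other output then has probability 0.

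**Theorem 3.1.** *A distribution $\Pr$ on $\mathcal R$ satisfies CAR if and only if some setting of the parameters of CARgen\* generates it. Moreover, $\mathcal P$, $P_{\mathcal P}$, and $q$ can be chosen to depend only on $W$ and $O$.*

The first sentence is the theorem of GH. The second comes with our proof.

### 3.2 Why a uniform sensor is enough

Take as sensors the distinct partitions $\{U,W-U\}$ with $U\in O$, and suppose there are $N$ of them. Each observation belongs to exactly one. A uniformly chosen sensor can thus be viewed as a blind guess at the observation, which is right with probability $1/N$ whatever the run. Keeping a run only when the guess is right leaves the distribution on runs unchanged. CAR is what allows the experimenter to decide whether to keep a reading by looking at the reading alone.

**Example 3.2.** In Example 1.2 there are three sensors, each separating one door from the other two. Accept a pair with probability $1/2$, and never accept a singleton. Each of the six runs is returned in the first round with probability $\frac13\cdot\frac13\cdot\frac12=\frac13\cdot\frac16$. This is $1/N$ times its probability under the host's protocol. ∎

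### 3.3 One sensor distribution for all of CAR

We may always enlarge $O$ to contain every nonempty subset of $W$. Then $N=2^{|W|-1}$, and the sensor is drawn by tossing a fair coin for each world and separating heads from tails. This single device generates every CAR distribution over $W$, always with $1-q=2^{1-|W|}$. No fixed device has a better worst case.

**Proposition 3.3.** *Let $O$ consist of all nonempty subsets of $W$, and fix any $\mathcal P$ and $P_{\mathcal P}$. There is a CAR distribution that cannot be generated with these sensors and $1-q>2^{1-|W|}$.*

## 4 Beyond Events: Minimum Relative Entropy

GH also consider observations that constrain probabilities. Let $P$ be a strictly positive prior on $W$. The *minimum relative entropy* (MRE) update $P(\cdot\mid C)$ is the distribution $Q$ satisfying the constraint $C$ that minimizes
$$D(Q\,\|\,P)=\sum_w Q(w)\log\frac{Q(w)}{P(w)},\qquad\text{where } 0\log 0=0.$$
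For the constraints below, the minimizer exists and is unique, by compactness and strict convexity.

Fix $U_1,U_2\subseteq W$ such that the four sets
$$V_1=U_1-U_2,\quad V_2=U_2-U_1,\quad V_3=U_1\cap U_2,\quad V_4=W-(U_1\cup U_2)$$
are nonempty. For $\alpha_1,\alpha_2\in(0,1)$, the observation $\alpha_1U_1;\alpha_2U_2$ is the constraint that $Q(U_1)=\alpha_1$ and $Q(U_2)=\alpha_2$. It is *Jeffrey-like* with respect to $P$ if the MRE update on one of these two equations already satisfies the other. A run is now a world paired with such an observation.

**Theorem 4.1** (GH, Theorem 5.3). *Let $O=\{C_1,C_2\}$, where $C_i=\alpha_{i1}U_1;\alpha_{i2}U_2$. Let $\Pr$ give positive probability to every world and to both observations. If*
$$\Pr(X_W=\cdot\mid X_O=C_i)=\Pr\nolimits_W(\cdot\mid C_i)\qquad\text{for } i=1,2,$$
*then both observations are Jeffrey-like with respect to $\Pr_W$.*

Friedman and Shimony [1971] and Seidenfeld [1986] proved earlier results of this kind. The proof in GH uses the exponential form of MRE updates [Csiszár 1975], a lemma on vanishing exponents, and a system of polynomial equations. We replace these by the fact that two numbers are determined by their sum and product. The product identity that we use is the classical preservation of cross-product ratios under MRE [Ireland and Kullback 1968], and we prove it directly.

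## 5 Discussion

Let $\gamma_U=\Pr(X_O=U\mid X_W\in U)$. The table compares three ways of generating a CAR distribution with CARgen\*. Its middle row is our translation of Jaeger's construction, which, as we recall it, proposes $U$ with probability proportional to $\gamma_U$.

| Construction | Probability of sensor $\{U,W-U\}$ | Probability of accepting $U$ | Constant computed from $\Pr$ |
|---|---|---|---|
| GH | $\Pr(X_O=U)$ | $\epsilon/\Pr_W(U)$ | $\epsilon=\min_U\Pr_W(U)$ |
| Propose and test, translated | $(\gamma_U+\gamma_{W-U})/c$ | $\gamma_U/(\gamma_U+\gamma_{W-U})$ | $c=\sum_U\gamma_U$ |
| This paper | $1/N$ | $\gamma_U$ | none |

In the first two rows, sensors of probability 0 must be discarded, and a sensor that arises from two complementary observations needs attention. In the last row, a cell is always accepted with probability $\gamma_U$, so neither issue arises.

Several ingredients are not ours. The two-cell sensors and the geometric series are from GH. The factorization of a CAR distribution through $\gamma_U$ is standard [Gill, van der Laan, and Robins 1997]. Uniform proposals followed by acceptance go back to von Neumann [1951]. Our contribution is to apply them to the sensors, so that the proof reduces to one identity. Jaeger's argument is itself short, and the saving over it consists of the normalization and the translation.

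The uniform choice has a price: it takes $N\le|O|$ rounds on average, and a fitted choice may take fewer. Also, the acceptance probabilities must still satisfy (2) exactly, so the concern of Gill and Grünwald [2008] about fine-tuning still applies.

## A Proofs

Each result is repeated before its proof.

**Theorem 3.1.** *A distribution $\Pr$ on $\mathcal R$ satisfies CAR if and only if some setting of the parameters of CARgen\* generates it. Moreover, $\mathcal P$, $P_{\mathcal P}$, and $q$ can be chosen to depend only on $W$ and $O$.*

**Proof.** Let $F(w,U)$ be the probability that the procedure returns $(w,U)$ in its first round. The right side of (2) is the probability that a round rejects in world $w$. So (2) is equivalent to
$$\sum_U F(w,U)=(1-q)P_W(w)\qquad\text{for all } w. \tag{3}$$
When this holds, the procedure returns $(w,U)$ with probability
$$(1+q+q^2+\cdots)\,F(w,U)=F(w,U)/(1-q). \tag{4}$$

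Suppose that some setting generates $\Pr$. By (3) and (4), $\Pr_W=P_W$. For $w\in U$, we have $F(w,U)=P_W(w)\sum_{\Pi\ni U}P_{\mathcal P}(\Pi)(1-q_{U|\Pi})$, and the sum does not involve $w$. Hence $\Pr(w,U)$ is proportional to $\Pr_W(w)$ as $w$ ranges over $U$. Normalizing gives (1).

Conversely, suppose that $\Pr$ satisfies CAR. Let $\gamma_U=\Pr(X_O=U)/\Pr_W(U)\le 1$ if $\Pr(X_O=U)>0$, and let $\gamma_U=0$ for all other sets. By (1), $\Pr(w,U)=\Pr_W(w)\gamma_U$ whenever $w\in U$.

Take $P_W=\Pr_W$ and $q_{U|\Pi}=1-\gamma_U$. Let $P_{\mathcal P}$ be uniform on the $N$ distinct partitions $\{U,W-U\}$ with $U\in O$, omitting an empty cell. Each $U\in O$ is a cell of exactly one of them, and other cells are never accepted. So, for $w\in U$,
$$F(w,U)=\Pr\nolimits_W(w)\cdot\frac1N\cdot\gamma_U=\frac{\Pr(w,U)}{N}.$$
Summing over $U$ gives (3) with $q=1-1/N$, and then (4) equals $\Pr(w,U)$. ∎

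**Proposition 3.3.** *Let $O$ consist of all nonempty subsets of $W$, and fix any $\mathcal P$ and $P_{\mathcal P}$. There is a CAR distribution that cannot be generated with these sensors and $1-q>2^{1-|W|}$.*

**Proof.** Fix a world $w$. Exactly one of the $2^{|W|-1}$ sets containing $w$ is a cell of the chosen sensor. So one of them, say $U$, is a cell with probability at most $2^{1-|W|}$.

Let $\Pr$ choose a world uniformly and report its cell in $\{U,W-U\}$. This distribution satisfies CAR. Any setting that generates it has $P_W(w)=\Pr(w,U)=1/|W|$. By (4),
$$(1-q)/|W|=F(w,U)\le 2^{1-|W|}/|W|. \qquad ∎$$

**Theorem 4.1.** *Let $O=\{C_1,C_2\}$, where $C_i=\alpha_{i1}U_1;\alpha_{i2}U_2$. Let $\Pr$ give positive probability to every world and to both observations. If $\Pr(X_W=\cdot\mid X_O=C_i)=\Pr_W(\cdot\mid C_i)$ for $i=1,2$, then both observations are Jeffrey-like with respect to $\Pr_W$.*

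**Proof.** Put $P=\Pr_W$, $Q_i=P(\cdot\mid C_i)$, and $f_i(w)=\Pr(X_O=C_i\mid X_W=w)$. Then $f_1+f_2=1$. By the hypothesis and Bayes' rule, $Q_i/P$ is a positive multiple of $f_i$.

Choose any $w_k\in V_k$, for $k=1,\dots,4$. We claim that
$$f_i(w_1)f_i(w_2)=f_i(w_3)f_i(w_4)\qquad\text{for } i=1,2. \tag{5}$$
Suppose the left side is larger. Then $Q_i(w_1)$ and $Q_i(w_2)$ are positive. Obtain $Q^t$ from $Q_i$ by subtracting a small $t\ge0$ at $w_1$ and $w_2$, and adding $t$ at $w_3$ and $w_4$. This distribution still satisfies $C_i$. Writing $r_t=Q^t/P$, we have, for all sufficiently small $t>0$,
$$\frac{d}{dt}D(Q^t\,\|\,P)=\log\frac{r_t(w_3)\,r_t(w_4)}{r_t(w_1)\,r_t(w_2)}<0,$$
because $r_0$ is a positive multiple of $f_i$. Since $D(Q^t\|P)$ is continuous at $t=0$, this contradicts the minimality of $Q_i$. The other inequality is excluded by moving mass the opposite way, which proves (5).

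Write $f=f_1$, so that $f_2=1-f$. Subtracting the two instances of (5) gives
$$f(w_1)+f(w_2)=f(w_3)+f(w_4).$$
Varying one $w_k$ at a time shows that $f$ is constant on each $V_k$. The pairs $(f(w_1),f(w_2))$ and $(f(w_3),f(w_4))$ have the same sum and product, so they agree up to order. In one order, $f$ is constant on $U_1$ and on $W-U_1$. In the other, it is constant on $U_2$ and on $W-U_2$.

Thus there is a $j$ such that, for both $i$, the ratio $Q_i/P$ is constant on $U_j$ and on $W-U_j$. Both constants are positive, since $0<\alpha_{ij}<1$. Every $Q$ with $Q(U_j)=\alpha_{ij}$ therefore satisfies
$$D(Q\,\|\,P)=D(Q\,\|\,Q_i)+\sum_wQ(w)\log\frac{Q_i(w)}{P(w)}=D(Q\,\|\,Q_i)+D(Q_i\,\|\,P)\ \ge\ D(Q_i\,\|\,P).$$
So $Q_i$ is the MRE update on the single equation $Q(U_j)=\alpha_{ij}$. It also satisfies the other equation of $C_i$, so $C_i$ is Jeffrey-like. ∎
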